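# Sparse Multi-antenna Relay Beamforming with Per-Antenna Power Control: Resistor Duality and the Price of Missing Connections

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an amplify-and-forward relay with $N$ individually power-limited antennas and perfect channel knowledge, serving a single-antenna source and destination with no direct link. We ask how many of the $N^2$ entries of its processing matrix are needed. For any pattern of allowed entries, we show that the maximum SNR is the worst-case effective conductance of a resistor network. With hop SNRs $\gamma_1$ and $\gamma_2$, the full matrix is known to give $\gamma_1\gamma_2/(\gamma_1+\gamma_2+1)$. We prove that, on every channel, $2N-1$ entries selected according to the channel give at least $\gamma_1\gamma_2/(\gamma_1+\gamma_2+N)$. The constant $N$ is optimal, and with fewer entries no finite constant is possible. We then fix the pattern through a cooperation graph of bounded degree. Here we assume i.i.d. Rayleigh fading, equal antenna budgets whose sum is proportional to the source power, per-antenna received SNR $\rho\ge1$, and $N$ above a constant. For grids and vertex-transitive graphs, we determine the average relative SNR loss, within constant factors, from the Laplacian spectrum. For $2\le\rho\le N$, its order is $\rho^{-1/2}$, $\rho^{-1}\ln\rho$ and $\rho^{-1}$ for linear, square and cubic arrays, while for disjoint clusters of fixed size it does not decay.**

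***Index Terms*—amplify-and-forward, relay beamforming, per-antenna power, sparse processing, effective conductance, graph Laplacian**

## I. Introduction

We study amplify-and-forward (AF) relay beamforming when each relay antenna has access to only a few of the received signals. Dong, Liang and Xiao [1] optimized an unrestricted $N\times N$ processing matrix under per-antenna power constraints. They showed that the relay is dual to a single-input multiple-output (SIMO) link with $N^2$ receive antennas, one for each matrix entry. They also compared this centralized relay by simulation with a distributed one, whose matrix is diagonal, and observed losses of up to about 1–2 dB for $N\le8$.

The distributed relay keeps $N$ of the $N^2$ dual antennas, and the centralized relay keeps them all. Our objective is to determine how many should be kept, and which ones.

Each entry represents the delivery of one received sample to one transmitting antenna. The number of entries therefore measures the cost of cooperation when the antennas exchange samples once and have no fusion node. A fusion node with a second round of exchange is a different architecture, which can implement the centralized solution with $2N$ transfers.

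### A. Contributions

We call an allowed entry a *wire*. We first show that, for any set of wires, the dual system is a resistor network with one resistor per wire and two per antenna.

We next let the wires depend on the channel. We show that $(d+1)N-1$ wires always suffice to come within the following change of the centralized SNR: the constant $1$ in $\gamma_1\gamma_2/(\gamma_1+\gamma_2+1)$ becomes $N/d$. At least $dN$ wires are necessary for this guarantee. For $d=1$, both the count $2N-1$ and the constant $N$ are exact.

Finally, we fix the wires through a cooperation graph of bounded degree. Under the Rayleigh model of Section V, we bound the average loss from below by a resolvent trace of the graph Laplacian. We prove a matching upper bound for rectangular grids and vertex-transitive graphs. In particular, for large $N$ and high SNR, a tridiagonal processing matrix outperforms block-diagonal matrices of any fixed block size.

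### B. Related Work

The distributed problem was solved in [2]. For the centralized problem, Tang, Chen and Li [3] improved on [1] by showing that the optimal matrix has rank one. Formula (8) below is due to them.

The closest work concerns sensor collaboration for coherent estimation, which has the same signal model. For a given topology, Kar and Varshney [4] found the optimal weights under a sum-power constraint and treated individual constraints by semidefinite relaxation. Their explicit cases include homogeneous cycles. Our Theorem 2 shows that the dependence on $d$ seen in such homogeneous examples can be guaranteed on *every* channel with at most $N-1$ additional wires.

In [5], disjoint cliques were analyzed and used as a numerical proxy for other topologies, with the second-hop SNR bounded as $N$ grows. Our Theorem 3 shows that, when the hops are comparable, topologies of equal degree can have losses of different orders. Sparse topologies were designed numerically in [6]. We know of no earlier sharp worst-case tradeoff, or two-sided spectral estimate, for this model.

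The count $2N-1$ also appears for tree-connected reflecting surfaces [7], which are passive and forward no noise. Two of our techniques are borrowed. The construction in Theorem 2 uses McNaughton's wrap-around rule [8], which for $d=1$ is the northwest-corner rule of transportation theory. Routing a random imbalance by a regularized inverse Laplacian follows work on random matching [9], [10], where dimension two also produces a logarithm.

### C. Organization and Notations

Section II formulates the problem, and Section III establishes the duality. Sections IV and V treat channel-dependent and fixed wirings. Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, $\mathbf e_v$ is a coordinate vector, and $1[\cdot]$ is an indicator. We write $A\asymp B$ if $A/B$ lies between two positive constants.

## II. Problem Formulation

### A. System Model

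A source of power $P_o$ reaches $N\ge2$ relay antennas through the channel $\mathbf h_1$. The relay applies a matrix $\mathbf W$ and reaches the destination through $\mathbf h_2$. Both channels are known and have nonzero entries. The noise variances at the relay and the destination are $\sigma_r^2$ and $\sigma_d^2$. As in [1], the received SNR and the power constraints are

$$\mathrm{SNR}=\frac{P_o|\mathbf h_2^T\mathbf W\mathbf h_1|^2}{\sigma_r^2\|\mathbf h_2^T\mathbf W\|^2+\sigma_d^2},\qquad [P_o\mathbf W\mathbf h_1\mathbf h_1^H\mathbf W^H+\sigma_r^2\mathbf W\mathbf W^H]_{ii}\le P_i, \tag{1}$$

where $P_i>0$. Define

$$a_j=\frac{P_o|h_{1j}|^2}{\sigma_r^2},\quad b_i=\frac{\sqrt{P_i}\,|h_{2i}|}{\sigma_d},\quad \gamma_1=\sum_ja_j,\quad \gamma_2=\Big(\sum_ib_i\Big)^2,$$

together with the probability vectors $q_j=a_j/\gamma_1$ and $p_i=b_i/\sqrt{\gamma_2}$.

### B. Relay Processing with a Given Wiring

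A *wiring* is a nonempty set $E$ of pairs $(i,j)$. We view it as a bipartite graph on all $N$ outputs $i$ and all $N$ inputs $j$. Let $\mathrm{SNR}(E)$ be the maximum SNR in (1) when $W_{ij}=0$ outside $E$.

For an array $x$ supported on $E$, write $r_i=\sum_jx_{ij}$ and $y_j=\sum_ix_{ij}$. We call $x$ a *unit flow* if it is real and its entries sum to one. Negative entries are allowed.

*Lemma 1:* The quantity $1/\mathrm{SNR}(E)$ is the minimum over unit flows of

$$J(x)=\sum_j\frac{y_j^2}{a_j}+\max_i\frac1{b_i^2}\Big(r_i^2+\sum_j\frac{x_{ij}^2}{a_j}\Big). \tag{2}$$

*Proof:* With $x_{ij}=\sqrt{P_o}\,h_{2i}W_{ij}h_{1j}/\sigma_d$, (1) becomes

$$\mathrm{SNR}=\frac{|\sum x_{ij}|^2}{1+\sum_j|y_j|^2/a_j},\qquad |r_i|^2+\sum_j\frac{|x_{ij}|^2}{a_j}\le b_i^2 .$$

Write this array as $t$ times an array of sum one, and take $|t|$ as large as the constraints permit. The reciprocal SNR is then (2), with moduli in the squares. Passing to real parts preserves the sum and increases no term. ■

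## III. Duality with a Resistor Network

### A. The Dual Network

Let $\lambda$ be a probability vector with positive entries. Form a network with the following conductances:

- $a_j$ between the source and input $j$;
- $a_jb_i^2/\lambda_i$ between input $j$ and output $i$, for $(i,j)\in E$;
- $b_i^2/\lambda_i$ between output $i$ and the destination.

Let $\mathcal C(E,\lambda)$ be the effective conductance between the source and the destination.

We use two classical principles [11, Ch. 2]. By Thomson's principle, $1/\mathcal C$ is the least energy dissipated by a unit current flow. By Dirichlet's principle, $\mathcal C$ is the least energy of a potential that equals $1$ at the source and $0$ at the destination.

*Theorem 1:* For every wiring,

$$\mathrm{SNR}(E)=\inf_\lambda\mathcal C(E,\lambda)=\min_{\phi,\psi\in[0,1]^N}\Big\{\sum_ja_j(1-\phi_j)^2+\Big(\sum_ib_ig_i\Big)^2\Big\}, \tag{3}$$

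where

$$g_i=\Big(\psi_i^2+\sum_{j:(i,j)\in E}a_j(\phi_j-\psi_i)^2\Big)^{1/2}. \tag{4}$$

*Proof:* The function $J(x)$ is the maximum over the closed simplex of

$$J_\lambda(x)=\sum_j\frac{y_j^2}{a_j}+\sum_{(i,j)\in E}\frac{\lambda_ix_{ij}^2}{a_jb_i^2}+\sum_i\frac{\lambda_ir_i^2}{b_i^2}. \tag{5}$$

This function is continuous, convex in $x$ and affine in $\lambda$, and the simplex is compact. The minimax theorem [12] therefore gives $1/\mathrm{SNR}(E)=\max_\lambda\inf_xJ_\lambda(x)$. The inner infimum is finite and concave in $\lambda$, so restricting to positive $\lambda$ leaves its supremum unchanged.

For positive $\lambda$, (5) is the energy of the unit current that sends $x_{ij}$ through wire $(i,j)$. Thomson's principle gives the first equality in (3).

Dirichlet's principle gives

$$\mathcal C(E,\lambda)=\min_{\phi,\psi\in\mathbb R^N}\Big\{\sum_ja_j(1-\phi_j)^2+\sum_i\frac{b_i^2g_i^2}{\lambda_i}\Big\}. \tag{6}$$

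Clipping the potentials to $[0,1]$ increases no term. The infimum of the last sum over $\lambda$ is $(\sum b_ig_i)^2$, which proves the second equality. ■

Up to scaling, (5) is the noise quadratic form of the dual SIMO link of [1], restricted to the receive antennas in $E$.

### B. The Wiring Penalty

Define the *penalty* $\kappa(E)$ by

$$\mathrm{SNR}(E)=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2+\kappa(E)}.$$

For an optimal unit flow $x$, the inequality $J(x)\ge J_p(x)$ reads

$$\kappa(E)\ge\gamma_2\sum_j\frac{(y_j-q_j)^2}{q_j}+\gamma_1\sum_i\frac{(r_i-p_i)^2}{p_i}+\sum_{(i,j)\in E}\frac{x_{ij}^2}{p_iq_j}. \tag{7}$$

By the Cauchy–Schwarz inequality, the last sum is at least $1/\sum_Ep_iq_j\ge1$. With all wires present, $x_{ij}=p_iq_j$ attains $\kappa=1$. This recovers the centralized value [3]

$$\mathrm{SNR}_{\rm c}=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2+1}. \tag{8}$$

We call $E$ *balanced* if every connected component, with output set $I$ and input set $I'$, satisfies $\sum_Ip_i=\sum_{I'}q_j$. By the *high-SNR limit* we mean $\gamma_1\to\infty$ with $p$, $q$ and $\gamma_2/\gamma_1$ fixed.

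*Proposition 1:* In the high-SNR limit, $\kappa(E)$ stays bounded if $E$ is balanced, and grows at least linearly in $\gamma_1$ otherwise. Hence $\mathrm{SNR}(E)/\mathrm{SNR}_{\rm c}\to1$ if and only if $E$ is balanced.

*Proof:* If $E$ is balanced, successive removal of leaves from a spanning forest yields a unit flow with $r=p$ and $y=q$. Then (2) gives $\kappa(E)\le\max_i\sum_jx_{ij}^2/(p_i^2q_j)$.

Otherwise, the two masses of some component differ by $\delta>0$. Every flow satisfies $\sum_Ir_i=\sum_{I'}y_j$, so

$$\Big|\sum_I(r_i-p_i)\Big|+\Big|\sum_{I'}(y_j-q_j)\Big|\ge\delta.$$

By (7) and the Cauchy–Schwarz inequality, $\kappa(E)\ge\delta^2\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. ■

## IV. Channel-Dependent Wiring

The best penalty that can be guaranteed with $m$ wires is

$$K_N(m)=\sup\ \min_{|E|\le m}\kappa(E),$$

where the supremum is over all channels, powers and noise variances.

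*Theorem 2:* For every $N\ge2$:

1. $K_N(m)=\infty$ for $m\le2N-2$.
2. $K_N(2N-1)=N$.
3. $N^2/m\le K_N(m)\le N/d$ for $d\in\{1,\dots,N\}$ and $m\ge(d+1)N-1$.

*Proof:* We first construct a wiring with at most $(d+1)N-1$ wires and penalty at most $N/d$.

*Choice of the row sums.* The function

$$B(r)=\big(\gamma_1r^2+r\max\{r,1\}\big)^{1/2}$$

increases continuously from $0$ to $\infty$. Put $r_i=B^{-1}(tb_i)$, and choose $t>0$ by continuity so that

$$\sum_i\min\{r_i,1\}=d. \tag{9}$$

Let $S=\sum_ir_i$, so that $S\ge d$. Let $n$ be the number of outputs with $r_i\ge1$.

*Choice of the wires.* For each of these $n$ outputs, set $x_{ij}=r_iq_j$ for all $j$. By (9), the remaining $r_i$ sum to the integer $d-n$. We partition $[0,d-n)$ in two ways:

- into consecutive intervals of these lengths $r_i$, labeled by $i$;
- by dividing each unit interval, in the same order, into pieces of lengths $q_1,\dots,q_N$, labeled by $j$.

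Let $x_{ij}$ be the length of the set that carries both labels $i$ and $j$. Let $E$ be the support of $x$.

If $n<N$, the two partitions have $N-n$ and $(d-n)N$ intervals. Their common refinement has at most $(N-n)+(d-n)N-1$ intervals. Adding the $nN$ wires of the full rows gives $|E|\le(d+1)N-1$. If $n=N$, then $d=N$ and this bound is immediate.

*Evaluation.* The row sums are $r_i$, and the column sums are $y_j=Sq_j$. Reduction modulo one is injective on an interval shorter than one, so $x_{ij}\le q_j$ when $r_i<1$. For both kinds of rows we therefore have $\sum_jx_{ij}^2/q_j\le r_i\max\{r_i,1\}$. It follows that

$$r_i^2+\sum_j\frac{x_{ij}^2}{a_j}\le\frac{B(r_i)^2}{\gamma_1}=\frac{t^2b_i^2}{\gamma_1}.$$

Applying Lemma 1 to $x/S$ gives

$$\gamma_1+\kappa(E)\le t^2\gamma_2/S^2 .$$

By (9), $\sum_i\max\{r_i,1\}=S+N-d$. The Cauchy–Schwarz inequality now yields

$$t^2\gamma_2=\Big(\sum_i\sqrt{r_i}\,\sqrt{\gamma_1r_i+\max\{r_i,1\}}\Big)^2\le S(\gamma_1S+S+N-d).$$

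Thus $\kappa(E)\le1+(N-d)/S\le N/d$. This proves the upper bounds in 2) and 3).

*Lower bounds.* For uniform $p$ and $q$, (7) gives $\kappa(E)\ge N^2/|E|$, which completes 3).

Next, keep $p$ uniform, and choose $q$ so that no nonempty proper subset of its entries sums to a multiple of $1/N$. Such vectors are dense in the simplex. A wiring is then balanced only if it is connected, which requires at least $2N-1$ wires. There are finitely many wirings, so Proposition 1 proves 1).

For $m=2N-1$, the same argument excludes all wirings except spanning trees. On a tree $E$, a flow is a linear function of its row and column sums. Let $x^E(q)$ be the flow with sums $p$ and $q$. Along any high-SNR sequence on which $\kappa(E)$ is bounded, (7) forces the optimal flow to converge to $x^E(q)$. Hence

$$K_N(2N-1)\ge\min_{\text{spanning trees }E}\ \sum_{i,j}\frac{x^E_{ij}(q)^2}{p_iq_j}.$$

Let $q$ tend to the uniform vector. In the limit, removal of leaves shows that $Nx^E$ has integer entries. Each of its $N$ rows sums to one, so $\sum(Nx^E_{ij})^2\ge N$. This completes 2). ■

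The construction needs one scalar search and the merging of two ordered lists.

*Corollary 1:* Let $\mathbf h_1$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\rho=P_o/\sigma_r^2$. For any second hop and any budgets, the constructed wiring satisfies

$$\mathrm E\big[\mathrm{SNR}_{\rm c}/\mathrm{SNR}(E)\big]\le1+\frac1{d\rho}.$$

*Proof:* The ratio is at most $1+(N/d-1)/\gamma_1$, and $\mathrm E[1/\gamma_1]=1/((N-1)\rho)$. ■

For example, at $\rho=10$ dB, $2N-1$ wires keep this average ratio below $0.42$ dB for every $N$. With $3N-1$ wires it is below $0.22$ dB.

## V. Fixed Wiring in Rayleigh Fading

Let $G$ be a simple graph on the antennas, with maximum degree at most $\Delta$. Each antenna may use its own sample and those of its neighbors. The wiring $E_G$ thus consists of the pairs $(i,j)$ with $i=j$ or $ij$ an edge of $G$. The weights are still optimized for each channel realization.

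Let $\mathbf h_1$ and $\mathbf h_2$ be independent, with i.i.d. $\mathcal{CN}(0,1)$ entries. We assume

$$P_o/\sigma_r^2=\rho\ge1,\qquad P_i/\sigma_d^2=\theta\rho/N$$

for a fixed $\theta>0$, so that the two hops are comparable. Following the comparison in [1, Sec. V-B], we measure the loss by

$$\ell_G=1-\mathrm E\big[\mathrm{SNR}(E_G)/\mathrm{SNR}_{\rm c}\big].$$

Let $\mathbf L$ be the Laplacian of $G$ (degree matrix minus adjacency matrix), with eigenvalues $0=\mu_1\le\dots\le\mu_N$. Define

$$\Phi_G=\frac1N\sum_{l=2}^N\frac1{1+\rho\mu_l}.$$

A *rectangular grid* is a Cartesian product of paths.

*Theorem 3:* There are positive constants $c$, $C$ and $N_0$, depending only on $\theta$ and $\Delta$, such that for all $N\ge N_0$ and $\rho\ge1$:

1. $\ell_G\ge c\,\Phi_G$ for every $G$ of maximum degree at most $\Delta$.
2. $\ell_G\le C\,\Phi_G$ if, in addition, $G$ is vertex-transitive or a rectangular grid.

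*Proof:* See Appendices A–C. ■

The loss comes from the random imbalance $q-p$, which must be either tolerated or carried across the array. The resolvent of $\mathbf L$ balances these two costs. The main difficulty is that the per-antenna constraints limit the current through a deeply faded antenna, so the upper bound requires routing around fades.

*Corollary 2:* Under the assumptions of Theorem 3, the loss has the following orders.

| Cooperation graph | Number of wires | Order of $\ell_G$ |
|---|---|---|
| Disjoint cliques of fixed size $Q$ | $QN$ | $1$ |
| Linear array | $3N-2$ | $\min\{\sqrt\rho,N\}/\rho$ |
| Square array | less than $5N$ | $\ln(1+\min\{\rho,N\})/\rho$ |
| Cubic array | less than $7N$ | $1/\rho$ |

*Proof:* For cliques, the eigenvalue zero has multiplicity $N/Q$. For a $k$-dimensional grid of side $n$, the eigenvalues are $\sum_{i=1}^k4\sin^2(\pi l_i/2n)$ with $0\le l_i<n$. Grouping them by $l=\max_il_i$ gives

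$$\Phi_G\asymp\frac1{n^k}\sum_{l=1}^{n-1}\frac{l^{k-1}}{1+\rho l^2/n^2}.$$

Splitting this sum at $l=n/\sqrt\rho$ gives the remaining rows. ■

## VI. Conclusion

We have shown that sparse relay beamforming under per-antenna power constraints is dual to a resistor network. With channel-dependent wiring, a bounded penalty first becomes possible at $2N-1$ wires, where its worst-case value is exactly $N$. With fixed wiring, under the Rayleigh model of Section V, the Laplacian spectrum determines the order of the loss for grids and vertex-transitive graphs. We have not determined $K_N(m)$ exactly for $2N-1<m<N^2$, nor whether the upper bound in Theorem 3 holds for all graphs of bounded degree.

## Appendix A
## Preliminaries for Theorem 3

Put $X_v=|h_{1v}|^2$ and $Y_v=|h_{2v}|$, and let $\bar X$ and $\bar Y$ be their averages over the antennas. Then $\gamma_1=\rho N\bar X$ and $\gamma_2=\theta\rho N\bar Y^2$. Define

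$$\alpha_v=Nq_v=\frac{X_v}{\bar X},\quad\beta_v=Np_v=\frac{Y_v}{\bar Y},\quad\xi=\alpha-\beta,\quad M=\max\{\bar X,\bar X^{-1},\bar Y,\bar Y^{-1}\}.$$

Also set $\phi_0=\gamma_1/(\gamma_1+\gamma_2)$ and $\Gamma=\gamma_1(1-\phi_0)=\gamma_2\phi_0$. We abbreviate $\mathrm{SNR}(E_G)$ to $\mathrm{SNR}$.

We have $\mathrm{SNR}\le\mathrm{SNR}_{\rm c}\le\Gamma$ and $1-\mathrm{SNR}_{\rm c}/\Gamma\le1/\gamma_1$. Therefore

$$\mathrm E\Big[1-\frac{\mathrm{SNR}}\Gamma\Big]-\frac1{(N-1)\rho}\le\ell_G\le\mathrm E\Big[1-\frac{\mathrm{SNR}}\Gamma\Big]. \tag{10}$$

Since $\mu_N\le2\Delta$ and $\rho\ge1$, we also have

$$\Phi_G\ge\frac1{2(1+2\Delta)\rho}. \tag{11}$$

Let $\mathbf R=(\mathbf I+\rho\mathbf L)^{-1}$ and $\zeta=\mathbf R\xi$. For vertices $v$ and edges $vw$, define the deterministic vectors

$$\mathbf f_v=\mathbf R\mathbf e_v-\mathbf 1/N,\qquad\mathbf f_{vw}=\rho\mathbf R(\mathbf e_v-\mathbf e_w).$$

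They are orthogonal to $\mathbf 1$. Since $\xi$ sums to zero, $\mathbf f_v^T\xi=\zeta_v$ and $\mathbf f_{vw}^T\xi=\rho(\zeta_v-\zeta_w)$. Put $\tau_v=\|\mathbf f_v\|^2\le1$ and $s_{vw}=\|\mathbf f_{vw}\|^2/\rho$. Counting each edge once,

$$\sum_v\tau_v+\sum_{vw}s_{vw}=\sum_{l\ge2}\frac{1+\rho\mu_l}{(1+\rho\mu_l)^2}=N\Phi_G. \tag{12}$$

For two distinct antennas $v,w$, let $\mathbf Z=(X_v,X_w,Y_v^2,Y_w^2)$. Its entries are independent unit exponentials, and $|\mathbf Z|$ denotes their sum. Let $\nu$ be the finite measure with density $e^{-|\mathbf Z|/2}$ on $(0,\infty)^4$.

From here on, $C$ denotes a constant depending only on $\theta$ and $\Delta$. The symbol $T$ denotes a factor $CM^k(1+|\mathbf Z|)^k$, where $k$ is an absolute constant. Both may change from line to line.

*Lemma 2:* Let $\mathbf f\perp\mathbf 1$ be deterministic, let $n\in\{0,\dots,5\}$, and let $\Psi\ge0$ be measurable. For $N$ above an absolute constant,

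$$\mathrm E\big[T\,|\mathbf f^T\xi|^n\,\Psi(\mathbf Z)\big]\le C\|\mathbf f\|^n\int\Psi\,d\nu .$$

*Proof:* Orthogonality gives

$$|\mathbf f^T\xi|\le M\big(|\mathbf f^T(X-\mathrm EX)|+|\mathbf f^T(Y-\mathrm EY)|\big).$$

Condition on $\mathbf Z$. The coordinates $v,w$ contribute at most $C\|\mathbf f\|(1+|\mathbf Z|)$ to the two sums. The other coordinates are independent and centered, and have all moments. By the Marcinkiewicz–Zygmund inequality, their contribution has $k$th absolute moment at most $C_k\|\mathbf f\|^k$.

By Jensen's inequality, each fixed positive conditional moment of $\bar X$ or $\bar Y$ is at most a polynomial in $|\mathbf Z|$. For negative moments, let $N'=N-2\ge2k$. Then $\bar X$ is at least half the geometric mean of the other $N'$ coordinates, so

$$\mathrm E[\bar X^{-k}\mid\mathbf Z]\le2^k\big(\mathrm EX_1^{-k/N'}\big)^{N'}\le2^k\big(\mathrm EX_1^{-1/2}\big)^{2k}<\infty.$$

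The same argument applies to $\bar Y$.

By the Cauchy–Schwarz inequality, $\mathrm E[T|\mathbf f^T\xi|^n\mid\mathbf Z]$ is therefore at most $\|\mathbf f\|^n$ times a fixed polynomial in $|\mathbf Z|$. That polynomial times the density $e^{-|\mathbf Z|}$ is at most $Ce^{-|\mathbf Z|/2}$. ■

*Lemma 3:* If $G$ is vertex-transitive or a rectangular grid, then $s_{vw}\le C/\sqrt\rho$ for every edge.

*Proof:* We first show that every graph satisfies

$$\sum_{vw}s_{vw}=\rho\,\mathrm{tr}(\mathbf{RLR})\le N/\sqrt\rho. \tag{13}$$

Fix $v$, and let $\eta$ be $\mathbf R\mathbf e_v$ minus the uniform probability vector on the component of $v$. Then $\eta$ is supported on that component and sums to zero. Hence

$$\eta_v=\eta^T(\mathbf I+\rho\mathbf L)\eta=\|\eta\|^2+\rho\,\eta^T\mathbf L\eta .$$

Take a simple path from $v$ to a vertex where $\eta\le0$. Telescoping the squared positive part of $\eta$ along this path gives

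$$\eta_v^2\le\sum_{ij\in\text{path}}|\eta_i-\eta_j|(|\eta_i|+|\eta_j|)\le2\|\eta\|\sqrt{\eta^T\mathbf L\eta}\le\eta_v/\sqrt\rho .$$

Thus $\rho[\mathbf{RLR}]_{vv}=\rho\,\eta^T\mathbf L\eta\le\eta_v\le\rho^{-1/2}$, which proves (13).

If $G$ is vertex-transitive, the sum of $s_{vw}$ over the edges at $v$ does not depend on $v$. By (13), it is at most $2/\sqrt\rho$.

A grid is a product of $k\le\Delta$ nontrivial paths. Its orthonormal eigenvectors $u_l$ can be taken to be products of cosines, which satisfy $(u_l(v)-u_l(w))^2\le2^k\mu_l/N$ on every edge. Hence

$$s_{vw}\le\frac{2^k}N\sum_l\frac{\rho\mu_l}{(1+\rho\mu_l)^2}\le\frac{2^k}{\sqrt\rho}.\qquad■$$

## Appendix B
## Proof of the Lower Bound in Theorem 3

In (6), take $\lambda=p$ and $\phi_v=\psi_v=\phi_0+\delta\zeta_v$, where $\delta>0$ is a constant. Expanding the squares and using Theorem 1, we obtain

$$\begin{aligned}N\Big(1-\frac{\mathrm{SNR}}\Gamma\Big)\ge{}&2\delta\,\xi^T\mathbf R\xi-\delta^2\sum_v\frac{\gamma_1\alpha_v+\gamma_2\beta_v}\Gamma\,\zeta_v^2\\&-\delta^2\,\frac{\gamma_1+\gamma_2}N\sum_{vw}(\alpha_v\beta_w+\alpha_w\beta_v)(\zeta_v-\zeta_w)^2 .\end{aligned}$$

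Apart from the factor $\delta^2$, each vertex term is at most $T(\mathbf f_v^T\xi)^2$, and each edge term is at most $T(\mathbf f_{vw}^T\xi)^2/\rho$. By Lemma 2 and (12), the subtracted terms have total expectation at most $C\delta^2N\Phi_G$.

The vector $\xi$ is exchangeable and sums to zero, so

$$\mathrm E\,\xi\xi^T=\frac N{N-1}\,\mathrm E\xi_1^2\,\big(\mathbf I-\mathbf 1\mathbf 1^T/N\big).$$

The variables $\alpha_1$ and $\beta_1$ are independent, and $\alpha_1/N$ has the Beta$(1,N-1)$ distribution. Hence $\mathrm E\xi_1^2\ge\mathrm{Var}\,\alpha_1=(N-1)/(N+1)$, and $\mathrm E\,\xi^T\mathbf R\xi\ge N\Phi_G/2$.

Taking $\delta=1/(2C)$ gives $\mathrm E[1-\mathrm{SNR}/\Gamma]\ge\Phi_G/(4C)$. By (11), the correction term in (10) is at most half of this once $N\ge N_0$. ■

## Appendix C
## Proof of the Upper Bound in Theorem 3

If $G$ has no edges, then $\Phi_G\ge1/2$ and the bound is trivial. Otherwise, the graphs under consideration have no isolated vertices.

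### A. Reduction to Local Penalties

Let $\phi,\psi\in[0,1]^N$ attain the minimum in (3). Use $(\sum p_ig_i)^2\ge2\phi_0\sum p_ig_i-\phi_0^2$, expand $(1-\phi_j)^2$ about $\phi_0$, and note that $\gamma_1\ge\Gamma$. This gives

$$\frac N2\Big(1-\frac{\mathrm{SNR}}\Gamma\Big)\le\sum_v(\alpha_v\phi_v-\beta_v\psi_v)-\frac12\sum_j\alpha_j(\phi_j-\phi_0)^2-\sum_i\beta_i(g_i-\psi_i).$$

Let $\chi(e)=\min\{e,\sqrt e\}$ and $\varepsilon=1/(3(\Delta+1)(3\Delta+1)M)$. Define input and wire penalties by

$$\Pi_j=\varepsilon X_j(\phi_j-\phi_0)^2,\qquad\Pi_{ij}=\varepsilon Y_i\,\chi\big(\rho X_j(\phi_j-\psi_i)^2\big).$$

For $0\le\psi\le1$ and $e\ge0$, we have $\sqrt{\psi^2+e}-\psi\ge e/(2+\sqrt e)\ge\chi(e)/3$. The function $\chi$ is increasing, and each output has at most $\Delta+1$ wires. Therefore

$$\frac N2\Big(1-\frac{\mathrm{SNR}}\Gamma\Big)\le\sum_v(\alpha_v\phi_v-\beta_v\psi_v)-(\Delta+1)\sum_j\Pi_j-(3\Delta+1)\sum_{E_G}\Pi_{ij}. \tag{14}$$

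For every wire and every $z\ge0$,

$$z|\phi_j-\psi_i|-\Pi_{ij}\le\frac{z^2}{\varepsilon\rho X_jY_i}+z\,1\big[z^2>\varepsilon^2\rho X_jY_i^2\big]. \tag{15}$$

Indeed, if the argument of $\chi$ is at most one, completing the square bounds the left side by the first term. Otherwise, the left side equals $(z-\varepsilon Y_i\sqrt{\rho X_j})|\phi_j-\psi_i|$. This is at most the second term, since $|\phi_j-\psi_i|\le1$.

### B. Routing Around Fades

Assign strength $X_v$ to input $v$ and strength $Y_v^2$ to output $v$. For an edge $vw$ of $G$, the two inputs and two outputs form a four-cycle of wires. Deleting its weakest node leaves a path of two wires, which we call the *route* of $vw$. Ties have probability zero.

*Lemma 4:* Let $\mathbf f\perp\mathbf 1$ be deterministic, and put $F=\mathbf f^T\xi$ and $s=\|\mathbf f\|^2/\rho$. If $u,u'$ are the potentials of any two nodes on the route of $vw$, then

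$$|F||u-u'|-\sum_{(i,j)\in\text{route}}\Pi_{ij}\le D,$$

where $D$ does not depend on the potentials or on the two nodes, and $\mathrm ED\le C(s+\sqrt\rho\,s^2)$.

*Proof:* We may assume $s>0$. Let $\omega$ be the product of the second and third smallest entries of $\mathbf Z$. Both wires of the route satisfy $X_jY_i^2\ge\omega$, and hence $X_jY_i\ge\omega/(1+|\mathbf Z|)$. When $\omega>s$, we bound the indicator in (15) by $F^4/(\varepsilon^2\rho\omega)^2$. We may thus take

$$D=T\Big(\frac{F^2}{\rho\omega}+|F|\,1[\omega\le s]+\frac{|F|^5}{\rho^2\omega^2}\,1[\omega>s]\Big).$$

Integrating out the largest and smallest entries of $\mathbf Z$ gives, for all $t>0$,

$$\nu(\omega\le t)\le C\iint_{0<z_2\le z_3,\ z_2z_3\le t}z_2\,dz_2\,dz_3\le Ct^{3/2}.$$

Dyadic summation then gives $\int\omega^{-1}d\nu\le C$ and $\int_{\omega>s}\omega^{-2}d\nu\le Cs^{-1/2}$. Apply Lemma 2 with $\|\mathbf f\|=\sqrt{\rho s}$. The first term of $D$ has expectation at most $Cs$, and each of the other two has expectation at most $C\sqrt\rho\,s^2$. ■

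### C. Summation of the Local Costs

Let $u_v$ be the potential of the stronger of input $v$ and output $v$. This node is never the weakest node of a four-cycle at $v$, so it lies on the route of every edge at $v$. Since $\xi=\zeta+\rho\mathbf L\zeta$ and $\sum_v\zeta_v=0$,

$$\sum_v(\alpha_v\phi_v-\beta_v\psi_v)=\sum_vz_v(\phi_v-\psi_v)+\sum_{vw}(\mathbf f_{vw}^T\xi)(u_v-u_w)+\sum_v\zeta_v(u_v-\phi_0), \tag{16}$$

where $z_v=\alpha_v$ if $X_v<Y_v^2$, and $z_v=\beta_v$ otherwise. We offset each term of (16) by penalties from (14).

*First sum.* Apply (15) to the wire $(v,v)$, and bound its last term by $z_v^3/(\varepsilon^2\rho X_vY_v^2)$. If $X_v<Y_v^2$, then $z_v\le MX_v$, and the result is at most $T/\rho$. Otherwise $z_v\le MY_v$, and the result is at most $TY_v/(\rho X_v)\le T/(\rho\sqrt{X_v})$. By Lemma 2, the expected cost is at most $C/\rho$ per vertex.

*Second sum.* Lemmas 4 and 3 give an expected cost of at most $C(s_{vw}+\sqrt\rho\,s_{vw}^2)\le Cs_{vw}$ per edge.

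*Third sum.* For each $v$, fix a neighbor $w$ in advance, and let $j$ be the stronger of the inputs $v$ and $w$. This input lies on the route of $vw$, and

$$\zeta_v(u_v-\phi_0)\le|\zeta_v||u_v-\phi_j|+|\zeta_v||\phi_j-\phi_0|.$$

By Lemma 4 with $s=\tau_v/\rho$, the first term has expected cost at most $C\tau_v$. The second term minus $\Pi_j$ is at most $\zeta_v^2/(\varepsilon X_j)$. Since $1/\max\{X_v,X_w\}$ is $\nu$-integrable, Lemma 2 bounds its expectation by $C\tau_v$ as well.

A wire lies in the four-cycles of at most $\Delta$ edges. Its penalty is therefore used at most once, $\Delta$ times and $2\Delta$ times in the three sums, respectively. Each input penalty is used at most $\Delta+1$ times. These multiplicities are available in (14). Combining (10), (12) and (11), we conclude that

$$N\ell_G\le C\Big(\frac N\rho+\sum_{vw}s_{vw}+\sum_v\tau_v\Big)\le CN\Phi_G .\qquad■$$
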